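# A Minimax Optimal Estimator for Varying-Coefficient Regression on Word Counts with an Application to Motif Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based motif discovery relates gene expression to the counts of short words in promoter sequences. Because words overlap, their counts satisfy many sparse linear relations. The restricted eigenvalue condition therefore fails, and the relevant words need not be identifiable. We determine what can be learned from this design when the sequences follow a Markov background model. We introduce a median pruning estimator that runs in time linear in the total length of the sequences. With $n$ genes and $s$ relevant words among $p=4^k$, its risk is of order $\sigma^2s\log(ep/s)/n$, and a matching lower bound holds. No condition is placed on how the relevant words overlap, and $s$ need not be known. We also show that every regression function has a canonical set of core sequences, which can be selected consistently at the optimal signal strength. The requirements on the number of genes and on the word frequencies are necessary up to logarithmic factors.

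**Keywords:** High-dimensional data; Markov chain; Minimax rate; Model selection; Motif analysis; Word counts

## 1 Introduction

Transcription factors regulate a gene by binding to short patterns, or motifs, in its promoter. A standard way to discover motifs is to regress expression on word counts (Bussemaker et al., 2001; Li and Zhang, 2010). For time-course experiments, Daye, Xie and Li (2012) used a linear varying-coefficient (LVC) model. Allowing words of all lengths up to $k$, the model is

$$y_i(t_j)=\beta_0(t_j)+\sum_{1\le |w|\le k}N_w(X_i)\beta_w(t_j)+\varepsilon_{ij},\qquad i\le n,\ j\le K. \tag{1}$$

Here $X_i$ is a sequence of $m$ letters from $\mathcal A=\{\mathrm{A,C,G,T}\}$, and $N_w(X_i)$ is the number of occurrences of the word $w$. We put $p=4^k$ and read each sequence cyclically. Ordinary counts are discussed in Section 4.

The theory of Daye et al. (2012), like most theory for penalized regression, rests on an irrepresentable condition (Zhao and Yu, 2006) or a restricted eigenvalue condition (Bickel et al., 2009). Word counts, however, obey

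$$\sum_{b\in\mathcal A}N_{ub}=N_u=\sum_{a\in\mathcal A}N_{au}\qquad\text{for every word }u. \tag{2}$$

This degeneracy is familiar from the serial test (Good, 1953). Even if only words of length $k$ are used, the covariance matrix has $p/4$ zero eigenvalues, and the restricted eigenvalue vanishes at sparsity four. Moreover, no method can distinguish the four words $ub$ from the four words $au$ when their effects are equal. The difficulty thus arises in the case of most biological interest, a shared core with variable flanks.

General results do not settle the problem. Exhaustive search attains the in-sample prediction rate $s\log(ep/s)/n$ on any design (Raskutti et al., 2011), but efficient sparse estimators face conditional hardness results (Zhang et al., 2014; Lin et al., 2026). Efficient methods are known for ill-conditioned designs with a dependency graph of small treewidth (Kelner et al., 2021), with few outlying eigenvalues (Kelner et al., 2023), or with a uniformly random support (Chandrasekaran et al., 2025). Word counts have a positive fraction of degenerate directions, tied together by the de Bruijn graph, and the variants of a motif are far from a random set of words. We know of no earlier polynomial-time guarantee of order $1/n$ for arbitrary sparse effects in this design.

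In this paper, we obtain the minimax rate up to a constant, with an adaptive linear-time estimator. The risk is governed by the number of distinct prefixes of the relevant words. We also define the core sequences of a regression function and select them at the optimal signal strength.

Several ingredients are classical. We orthogonalize the counts by martingale residuals, as in the study of exceptional words (Prum et al., 1995), followed by a Haar transform. One word then spreads over order $k^2$ coefficients, so the usual bound for thresholding is too large by a factor $\log^2p$. To remove this factor we replace local means by local medians, in the spirit of Donoho and Yu (2000). The closure property behind the suffix automaton (Blumer et al., 1985) shows that the resulting coefficients are supported on a small subtree of a second tree. We find this subtree by pruning (Donoho, 1997). Tree structure was used to remove logarithmic factors in other settings by Baraniuk et al. (2010) and Kelner et al. (2021).

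Section 2 defines the estimator and Section 3 states the results. Section 4 relates them to motif finding, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 A Median Pruning Estimator for the LVC Model

### 2.1 Basis function expansions

We adopt the fixed-knots setting of Daye et al. (2012). Each $\beta_w$ lies in the span of splines $B_1,\dots,B_L$, taken orthonormal for the average over the time points. For each $l$, the responses $Y_i=K^{-1}\sum_jy_i(t_j)B_l(t_j)$ follow a scalar model

$$Y_i=F(X_i)+\xi_i,\qquad F=\beta_0+\sum_{1\le|w|\le k}\beta_wN_w. \tag{3}$$

We treat these $L$ problems separately.

Let $Q$ be the transition probabilities of a working Markov chain of order $r\ge1$. Let $\pi(w)$ be the stationary probability of $w$, and put $\pi_*=\min_{|w|=k}\pi(w)$.

A *context* is a word of length at most $k-1$. The contexts form two trees rooted at the empty word $\emptyset$. In the *context tree* the children of $v$ are the words $av$, and in the *prefix tree* they are the words $vb$. Unless stated otherwise, kinship terms refer to the context tree.

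A *trie* is a nonempty set of contexts containing all prefixes of its members. For a trie $T$, let $\overline T\supseteq T$ consist of the longest common suffixes of pairs of members of $T$. These are their lowest common ancestors.

Let $\mathcal H=L^2(\mathcal A^{k-1},\pi;\mathbb R^3)$, and let $[v]$ be the set of $z\in\mathcal A^{k-1}$ ending in $v$. Define

$$W_T=\Big\{\sum_{v\in T}\gamma_v1_{[v]}:\gamma_v\in\mathbb R^3\Big\}\subset\mathcal H .$$

Choose $\kappa(z,b)\in\mathbb R^3$, depending on $z$ only through its last $r$ letters, whose components form an orthonormal basis of the functions of $b$ with mean zero under $Q(\cdot\mid z)$. For $f\in\mathcal H$, put

$$g_f(zb)=f(z)^T\kappa(z,b),\qquad F_f(x)=\frac1{\sqrt m}\sum_{j=1}^mg_f(x_{j-k+1}\cdots x_j),$$

with indices modulo $m$. Lemmas A.1 and A.2 show that $F=F_\theta+\text{constant}$ for a unique $\theta\in\mathcal H$.

Write $\bar f(v)$ for the mean of $f$ on $[v]$. The Haar components of $f$ are

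$$f_u=\sum_a\{\bar f(au)-\bar f(u)\}1_{[au]},\qquad |u|\le k-2 .$$

We add the constant $\bar f(\emptyset)$ to $f_\emptyset$ and put $f_u=0$ for $|u|=k-1$. Then $f=\sum_uf_u$ is an orthogonal decomposition. Fix an orthonormal basis $\{\psi_\alpha\}$ adapted to it, with at most 12 elements for each $u$. Write $f_\alpha=\langle f,\psi_\alpha\rangle$ and $|f|_\infty=\max_\alpha|f_\alpha|$.

Finally, let $I$ be the set of integers in $(m/3,2m/3]$, and put

$$Z_\alpha(x)=\frac{\sqrt m}{|I|}\sum_{j\in I}g_{\psi_\alpha}(x_{j-k+1}\cdots x_j).$$

### 2.2 The estimator and its computation

The inputs are $Q$, a noise level $\sigma$, and a crude bound $H\ge1$ such that $|\beta_w|\le H\sigma$ for all words $w$. Put

$$\Lambda=\log(nmH),\qquad \omega=\sigma e^{2\Lambda},\qquad R=\lceil5\Lambda\rceil .$$

Form disjoint pairs $(i,i')$ of genes. Arrange them in $R$ batches of $\lfloor n/(4R)\rfloor$ pairs and a final batch of $\lfloor n/4\rfloor$ pairs. The *update* of $f\in\mathcal H$ on a batch has coordinates

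$$f_\alpha+\operatorname{ave}\,Z_\alpha(X_i)\{Y_i-F_f(X_i)-Y_{i'}+F_f(X_{i'})\}, \tag{4}$$

where the average is over the pairs in the batch. Pairing removes the intercept.

1. **Pilot.** Start from $\theta^{(0)}=0$. For $\ell=1,\dots,R$, obtain $\theta^{(\ell)}$ by updating $\theta^{(\ell-1)}$ on batch $\ell$ and setting to zero the coordinates of absolute value at most
$$\tau_\ell=\max\{2^{-\ell}\omega,\ C_1\sigma\Lambda/\sqrt n\}.$$

2. **Correction.** Let $\tilde\theta$ be the update of $\theta^{(R)}$ on the final batch.

3. **Medians.** For $f\in\mathcal H$ and $|v|\le k-2$, let $M_f(v)$ be the componentwise second smallest of the four means $\bar f(av)$. For $|v|=k-1$, let $M_f(v)=f(v)$. Define jumps and scores by
$$J_f(av)=M_f(av)-M_f(v),\qquad J_f(\emptyset)=0,\qquad c_f(v)=\pi(v)|J_f(v)|^2 .$$

4. **Pruning.** Let $\hat T$ maximize $\sum_{v\in T}\{c_{\tilde\theta}(v)-\lambda\}$ over tries $T$, where $\lambda=C_2\sigma^2/n$. Let $\hat\theta$ be the projection of $\tilde\theta$ on $W_{\overline{\hat T}}$, replaced by zero if its norm exceeds $2\omega$.

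The *median pruning estimator* is $\hat F=F_{\hat\theta}$, which is again a linear combination of word counts. Step 1 is a form of iterative hard thresholding (Blumensath and Davies, 2009), and Step 2 is a one-step bias correction (Zhang and Zhang, 2014).

An update requires one pass through its batch and $O(p)$ operations for the Haar transforms. Pruning uses the recursion

$$V(v)=c_{\tilde\theta}(v)-\lambda+\sum_b\max\{V(vb),0\}.$$

The projection averages $\tilde\theta$ over the sets of $z$ that share their deepest ancestor in $\overline{\hat T}$. The total cost is $O(nm+p\Lambda)$ arithmetic operations, which is $O(nm)$ under (A3) below.

## 3 Theoretical Properties

For a function $G$ of a sequence, $\operatorname{Var}(G)$ denotes its variance at a new sequence. Thus $\operatorname{Var}(\hat F-F)$ is the prediction error apart from the intercept.

For a set $S$ of words of length at most $k$, let $d(S)$ be the number of their distinct proper prefixes, always counting the empty word. The *effective size* of $F$ is

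$$D=\min_S\ \min_{G\in\operatorname{span}\{N_w:\,w\in S\}}\Big\{d(S)+\frac n{\sigma^2}\operatorname{Var}(F-G)\Big\}.$$

If $F$ involves $s$ words, where $1\le s\le p$, then

$$D\le\sum_{j<k}\min(4^j,s)\le2s\log(ep/s). \tag{5}$$

We assume $k\ge r+4$ and the following conditions.

- **A1** Each $X_i$ is a segment of a stationary Markov chain of order $r$ with transition probabilities $P$. The working chain $Q$ is nonrandom. All entries of $P$ and $Q$ are at least $\delta>0$, and $\max|P-Q|\le\Lambda/\sqrt{nm}$.
- **A2** The pairs $(X_i,\xi_i)$ are i.i.d. Given the first and last $k$ letters of $X_i$, the error $\xi_i$ is independent of $X_i$. Also $Ee^{t(\xi_i-E\xi_i)}\le e^{\sigma^2t^2/2}$ for all $t$, and $|\beta_w|\le H\sigma$ for all words $w$.
- **A3** $n\ge C_0D\Lambda^{11}$, $\ nm\pi_*\ge C_0\Lambda^{11}$, and $m\ge C_0\Lambda^2$.

Constants $c,C,C_0,C_1,\dots$ depend only on $r$ and $\delta$. The numbered constants are taken sufficiently large.

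The background need not be known. By Azuma's inequality, the transition frequencies of $n$ held-out sequences satisfy (A1), with $\delta$ halved, with high probability. The results then hold conditionally on those sequences. The size of the effects enters only through $\log H$.

### 3.1 Identifiability and selection consistency

The *interior* of a word is obtained by deleting its first and last letters. Consider a family $\mathcal U$ of words with lengths between $r$ and $k-2$. Call it *hereditary* if it contains every substring of length at least $r$ of each member. Call it *sufficient* if $F$ is a linear combination of the counts $N_{aub}$ with $u\in\mathcal U$ and the counts of words of length at most $r+1$.

**Theorem 3.1.** *Assume (A1)–(A3).*

*(a) There is a smallest hereditary sufficient family. Its maximal members in the substring order, called the cores of $F$, are the maximal members of $\{u:|u|\ge r,\ \theta_u\ne0\}$.*

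*(b) Suppose that $r\le|u|\le k-2$ and that $u$ is not a proper substring of the interior of any word with $\beta_w\neq0$. Then*

$$\|\theta_u\|^2=m\min_{\gamma,\gamma'}\sum_{a,b}\pi(aub)(\beta_{aub}-\gamma_a-\gamma'_b)^2. \tag{6}$$

*(c) Let $\tau=C_3\sigma\sqrt{\log(p)/n}$. If $\|\theta_u\|>2\tau$ for every core $u$, then with probability at least $1-1/p-1/n$ the maximal members of $\{u:|u|\ge r,\ \|\tilde\theta_u\|>\tau\}$ are exactly the cores.*

The cores depend neither on the coefficients chosen to represent $F$ nor on the transition probabilities. By (6), the strength of such a core is the interaction sum of squares of its table of flanking letters.

### 3.2 Estimation bounds

**Theorem 3.2.** *Under (A1)–(A3), the median pruning estimator satisfies*

$$E\operatorname{Var}(\hat F-F)\le C\min_S\ \min_{G\in\operatorname{span}\{N_w:\,w\in S\}}\Big\{\operatorname{Var}(F-G)+\frac{\sigma^2d(S)}n\Big\}=\frac{C\sigma^2D}{n}.$$

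In particular, the risk is at most $C\sigma^2/n$ times the total number of letters in the relevant words. A short motif is charged for its own length, although it expands into exponentially many words of length $k$. The next result shows that neither theorem can be improved in order.

**Theorem 3.3.** *Assume (A1), and (A3) with $D$ replaced by 1. Let the errors be $N(0,\sigma^2)$ and independent of the sequences. For $1\le s\le p$, let $\mathcal F_s$ be the set of functions (3) involving at most $s$ words, all of length $k$, with $|\beta_w|\le H\sigma$.*

*(a) Every estimator $\check F$ satisfies*
$$\sup_{F\in\mathcal F_s}E\operatorname{Var}(\check F-F)\ge c\,\sigma^2s\log(ep/s)/n .$$

*(b) For every selection procedure there is an $F\in\mathcal F_1$, whose core has strength $\|\theta_u\|\ge c\sigma\sqrt{\log(p)/n}$, for which the procedure fails with probability at least $1/2$.*

**Corollary 3.4.** *In model (1), let $L$ be fixed and let the errors be independent $N(0,\sigma_0^2)$ variables, independent of the sequences. Suppose that at most $s$ words are relevant and that their spline coefficients are bounded by $H\sigma_0/\sqrt K$. Assume (A1), and (A3) with $D$ replaced by $2s\log(ep/s)$. Then the minimax prediction risk, averaged over the time points, is of exact order*

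$$\frac{\sigma_0^2\,s\log(ep/s)}{nK},$$

*and the median pruning estimator attains it.*

This is the rate for an orthogonal design. Condition (A3) allows $p$ to be much larger than $n$, and it allows every word of length $k$ to be absent from most sequences.

The first two parts of (A3) are necessary up to powers of $\Lambda$. By Theorem 3.3, the risk cannot be small relative to $\sigma^2$ unless $n$ is large relative to $s\log(ep/s)$. If $nm\pi_*$ is below a small constant, the rarest word is absent from all the sequences with probability at least $1/2$, and its effect cannot be estimated.

## 4 Application to DNA Motif Finding

Daye et al. (2012) list ACGCGA, ACGCGT, CCGCGT and TCGCGA as MCB binding sequences. Suppose that these are the relevant words and that $r\le4$. Their table of flanking letters is nonzero, but it has a zero row and a zero column. It is therefore not additive, whatever the four effects are. By Theorem 3.1, the only core is CGCG, which is the biological core. The four effects need not be similar, and no graph on the words has to be supplied.

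A word is often merged with its reverse complement. A model with $s$ merged covariates is a model (3) with at most $2s$ words, so the upper bounds apply.

Suppose next that expression depends on ordinary rather than cyclic counts. The difference between the two regression functions comes from occurrences that wrap around the end of the sequence. It depends only on the first and last $k$ letters, so (A2) allows it to be included in $\xi_i$. If it is bounded by $h_0$ and the measurement error is independent of the sequence, Hoeffding's lemma gives (A2) with $\sigma^2+h_0^2$ in place of $\sigma^2$. Theorems 3.1 and 3.2 then hold for the function $F$ in (3), with no bias term.

## 5 Discussions and Extensions

Overlap between words destroys the identifiability of individual coefficients, but it costs only a constant factor in prediction and in the selection of cores.

Some limits should be stated. The powers of $\Lambda$ and the constants have not been optimized, and we make no claim about performance at the sample sizes of existing yeast studies. If $L$ grows, our upper bound is proportional to $Ls\log(ep/s)$. We have not obtained the rate $s\{L+\log(ep/s)\}$ of an orthogonal design with grouped coefficients. Finally, a motif with degenerate interior positions is charged for the prefixes of all its variants.

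## Appendix: Proofs

Put $\rho^2=1-\delta^{r+1}$. We use the following elementary consequences of (A1) and (A3).

- We have $k\le\Lambda$ and $1-\rho^2\le\pi(av)/\pi(v)\le\rho^2$.
- The stationary probabilities under $P$ and $Q$ of a word of length at most $k$ are within a constant factor of each other.
- Under either chain, a window of $k$ letters equals $w$ with probability at most $C\pi(w)$. This holds for windows that wrap around. For the other windows it holds conditionally on all earlier letters.
- Both chains satisfy Doeblin's condition. Call the letters entering the $Z_\alpha$ the *middle block*. The joint law of the middle block and the two end blocks of $k$ letters is within $Ce^{-cm}$, in total variation, of the law under which the middle is independent of the ends.

### A.1 The orthogonal expansion

**Lemma A.1.** *For each word $w$ of length at most $k$, there is an $f\in W_T$ such that $N_w=F_f+\text{constant}$ and $\|f\|\le C\sqrt{m\pi(w)}$. Here $T$ consists of the proper prefixes of $w$ and all words of length at most $r$.*

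*Proof.* First let $|w|\le r$. Let $\phi$ be the indicator that a state in $\mathcal A^r$ ends in $w$. The Poisson equation $\phi-\pi(w)=h-Qh$ has a solution bounded by $C$. If $s_j$ is the state at position $j$, then, because the sum is cyclic,

$$N_w-m\pi(w)=\sum_j\{h(s_j)-Qh(s_{j-1})\}.$$

Each summand is a function of $(s_{j-1},x_j)$ with mean zero under $Q(\cdot\mid s_{j-1})$. This proves the claim for $|w|\le r$.

If $w=vb$ with $|v|\ge r$, write

$$N_{vb}=\{N_{vb}-Q(b\mid v)N_v\}+Q(b\mid v)N_v. \tag{7}$$

The term in braces is $F_{\gamma1_{[v]}}$ for some $\gamma$ with $\|\gamma1_{[v]}\|^2\le m\pi(w)$. Induction gives the representation. The ratio $A(w)=\|f\|/\sqrt{m\pi(w)}$ satisfies $A(vb)\le1+\sqrt{1-\delta}\,A(v)$, so it is bounded. ∎

**Lemma A.2.** *For all $f\in\mathcal H$, $\ c\|f\|^2\le\operatorname{Var}(F_f)\le C\|f\|^2$.*

*Proof.* Let $h(z)=\sum_bP(b\mid z)g_f(zb)$. The corresponding mean under $Q$ is zero, so $|h(z)|\le C\Lambda(nm)^{-1/2}|f(z)|$.

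For $j\ge k$, the terms $g_f-h$ are martingale differences under $P$. Their common variance is comparable to $\|f\|^2$, because the two laws of a window are comparable. What remains of $F_f$ consists of the terms $h$ and the $k-1$ wrapping windows. Its $L^2$ norm is at most $C(\Lambda/\sqrt n+k/\sqrt m)\|f\|$, and this factor is small by (A3). ∎

### A.2 Medians and pruning

For a trie $T$, let $T^{(i)}$ be obtained by deleting the first $i$ letters of each member, shorter members becoming empty. This is a trie of size at most $|T|$.

The set $\overline T$ is closed under lowest common ancestors and has at most $2|T|$ members. It is also a trie. Indeed, if $vb$ is the longest common suffix of $xb,yb\in T$, then $v$ is that of $x,y\in T$. It follows that the set $T^+$, consisting of $\overline T$ and the children of its members, is a trie of size at most $10|T|$.

Suppose $T=\overline T$. Call a context outside $T$ *passing* if it has a descendant in $T$, and *free* otherwise. Exactly one child of a passing context is not free. Hence the passing contexts form disjoint chains.

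**Lemma A.3.** *Let $T$ be a trie.*

*(a) If $f\in W_T$, then $J_f$ vanishes outside $T^+$.*

*(b) For all $f,e\in\mathcal H$,*
$$\pi(av)|J_{f+e}(av)-J_f(av)|^2\le C(\|e_v\|^2+\|e_{av}\|^2).$$

*(c) If $T=\overline T$, then $\operatorname{dist}^2(f,W_T)\le C\sum_{v\notin T}c_f(v)$ for all $f\in\mathcal H$.*

*(d) If $T=\overline T$, the projection of $e\in\mathcal H$ on $W_T$ has squared norm at most $C\max_{i\ge0}\sum_{u\in T^{(i)}}\|e_u\|^2$.*

*Proof.* (a) Write $f=\sum_{u\in T}\gamma_u1_{[u]}$. If $v\notin\overline T$ is not a leaf, at least three of the subtrees of its children contain no member of $T$. On these, $f$ equals the sum of $\gamma_u$ over the ancestors $u\in T$ of $v$. Hence $M_f(v)$ equals this sum. The same is true at a leaf outside $\overline T$. So $J_f(av)=0$ when neither $v$ nor $av$ is in $\overline T$.

(b) An order statistic commutes with translation and is 1-Lipschitz in the maximum norm. Thus each component of the difference is at most $2\max_x|\bar e(x)-\bar e(v)|$, where $x$ ranges over the children of $v$ and of $av$. These contexts have probabilities comparable to $\pi(av)$, and each such difference of means is a value of $e_v$ or of $e_v+e_{av}$.

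(c) We may treat each component separately, so let $f$ be real. We first show that, for every context $x$,

$$\int_{[x]}\{f-M_f(x)\}^2\,d\pi\le C\sum_{v\text{ strictly below }x}c_f(v). \tag{8}$$

Put $q(v)=\bar f(v)-M_f(v)$, which is zero at the leaves. For other $v$, it is a weighted mean of the four numbers

$$\bar f(av)-M_f(v)=q(av)+J_f(av).$$

One of these numbers is zero, and its weight is at least $1-\rho^2$. By Cauchy–Schwarz,

$$\pi(v)q(v)^2\le\rho^2\sum_a\pi(av)\{q(av)+J_f(av)\}^2 .$$

Let $q_j^2$ and $h_j^2$ be the sums of $\pi(v)q(v)^2$ and of $c_f(v)$ over the contexts $j$ levels below $x$. Then $q_j\le\rho(q_{j+1}+h_{j+1})$, so $\sum_{j\ge0}q_j^2\le C\sum_{j\ge1}h_j^2$. A mean minimizes squared error, so

$$\sum_a\pi(av)\{\bar f(av)-\bar f(v)\}^2\le\sum_a\pi(av)\{q(av)+J_f(av)\}^2 .$$

By orthogonality, the left side of (8) is at most $q_0^2+\sum_{j\ge1}(q_j+h_j)^2$. This proves (8).

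Now define $f^\circ(z)=M_f(u)$, where $u$ is the deepest member of $T$ with $z\in[u]$. Then $f^\circ\in W_T$, and $f^\circ(z)=f(z)$ if $z\in T$. Otherwise the path from $u$ to $z$ follows an initial segment, possibly empty, of one passing chain. It then reaches a first free context $x$, and

$$f(z)-f^\circ(z)=\{f(z)-M_f(x)\}+J_f(x)+\sum_{v\text{ in that chain}}J_f(v)1_{[v]}(z).$$

The sets $[x]$ are disjoint, so (8) and the definition of $c_f(x)$ bound the first two terms. Along a chain $v_1,v_2,\dots$, the normalized indicators $1_{[v_i]}/\sqrt{\pi(v_i)}$ have inner products at most $\rho^{|i-j|}$. The last term therefore has squared norm at most $C\sum_ic_f(v_i)$ for each chain. Summing over the chains proves (c).

(d) Let $f\in W_T$. Then $f_u=0$ for free $u$. Each passing chain consists of the successive ancestors $v^{(1)},v^{(2)},\dots$ of some $v=v^{(0)}\in T$. The function $f$ takes a single value $\gamma$ on all the sets $[v^{(i)}]\setminus[v]$ of this chain. With $\mu=\int_{[v]}(f-\gamma)\,d\pi$,

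$$\|f_{v^{(i)}}\|^2=|\mu|^2\Big\{\frac1{\pi(v^{(i-1)})}-\frac1{\pi(v^{(i)})}\Big\}\le C\rho^{2i}\|f_{v^{(1)}}\|^2 .$$

The chains are disjoint. Applying Cauchy–Schwarz for each $i$ gives

$$\langle f,e\rangle\le C\|f\|\sum_{i\ge0}\rho^i\Big(\sum_{u\in T^{(i)}}\|e_u\|^2\Big)^{1/2},$$

where the term $i=0$ accounts for $u\in T$. ∎

**Lemma A.4.** *Let $T^*$ be a trie, $f\in W_{T^*}$, and $\tilde\theta=f+e$. Suppose that, for some $\nu>0$ and $\zeta\ge0$,*

$$\sum_{u\in T}\|e_u\|^2\le\nu(|T|+\zeta)\quad\text{for every trie }T. \tag{9}$$

*If $\lambda/\nu$ exceeds a sufficiently large constant, the projection in Step 4 is within squared distance $C\lambda(|T^*|+\zeta)$ of $f$.*

*Proof.* Let $U=(T^*)^+$ and $\eta(v)=\pi(v)|J_{\tilde\theta}(v)-J_f(v)|^2$. Apply Lemma A.3(b), and then (9) to the tries $U\cup\hat T$ and $(U\cup\hat T)^{(1)}$. This gives

$$\sum_{v\in U\cup\hat T}\eta(v)\le\frac\lambda2\big(|U|+|\hat T\setminus U|+\zeta\big).$$

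Outside $U$ we have $c_{\tilde\theta}=\eta$, by Lemma A.3(a). Comparing the criterion at $\hat T$ and at $U$ yields

$$\sum_{v\in U\setminus\hat T}c_{\tilde\theta}(v)+\lambda|\hat T\setminus U|\le\lambda|U|+\sum_{v\in\hat T\setminus U}\eta(v).$$

The two displays imply $|\hat T\setminus U|\le3|U|+\zeta$ and

$$\sum_{v\notin\hat T}c_f(v)\le2\sum_{v\in U\setminus\hat T}\{c_{\tilde\theta}(v)+\eta(v)\}\le C\lambda(|U|+\zeta).$$

Lemma A.3(c) now bounds the distance from $f$ to $W_{\overline{\hat T}}$. Lemma A.3(d) and (9) bound the projection of $e$. ∎

### A.3 Concentration

Call an event *negligible* if its probability is at most $e^{-a\Lambda}$, where $a$ can be made as large as needed by increasing the constants. We take unions of at most $e^{C\Lambda}$ such events, and fix $a$ so that their total probability is at most $e^{-6\Lambda}$.

**Lemma A.5.** *Fix $f\in\mathcal H$ and a batch. Outside a negligible event, for all $\alpha$ and $\alpha'$,*

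$$\big|\operatorname{ave}Z_\alpha(X_i)\{F_f(X_i)-F_f(X_{i'})\}-f_\alpha\big|\le C\Lambda^4\Big(\frac{\|f\|}{\sqrt n}+\frac{|f|_\infty}{\sqrt{nm\pi_*}}\Big), \tag{10}$$

$$\Big|\operatorname{ave}Z_\alpha(X_i)Z_{\alpha'}(X_i)-\frac m{|I|}1\{\alpha=\alpha'\}\Big|\le\frac1k. \tag{11}$$

*Proof.* First suppose that the sequences are generated by $Q$. Each $\psi_\alpha$ is bounded by $\pi_*^{-1/2}$, and at most $12k$ of them are nonzero at any point. Hence $\sup|g_f|\le Ck|f|_\infty/\sqrt{\pi_*}$.

Split the nonwrapping windows into $k$ classes by position modulo $k$. Within a class, the terms $g_f$ are martingale differences with conditional variance at most $C\|f\|^2$. Apply the martingale Bernstein inequality (Freedman, 1975) to each class, and bound the wrapping terms by $\sup|g_f|$. Outside a negligible event,

$$|F_f|\le\Gamma:=C\Lambda^3\Big(\|f\|+\frac{|f|_\infty}{\sqrt{m\pi_*}}\Big),\qquad |Z_\alpha|\le C\Lambda^3\Big(1+\frac1{\sqrt{m\pi_*}}\Big)\le\frac{\sqrt n}{\Lambda}. \tag{12}$$

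Let $\phi=Z_\alpha(X)\{F_f(X)-F_f(X')\}$ for independent $X$ and $X'$. We have $E_QZ_\alpha=0$ and $E_QZ_\alpha^2=m/|I|\le4$. By martingale orthogonality, the nonwrapping windows contribute exactly $f_\alpha$ to $E_Q\phi$. The wrapping windows depend only on the end blocks, so they contribute at most $Ce^{\Lambda-cm}\Gamma$ in absolute value.

Let $\phi'$ equal $\phi$ when (12) holds for both sequences, and zero otherwise. Since $\sup|\phi|\le Ce^{2\Lambda}\Gamma$,

$$|E_Q\phi'-f_\alpha|\le\Gamma/n,\qquad E_Q\phi'^2\le C\Gamma^2,\qquad|\phi'|\le2\Gamma\sqrt n/\Lambda .$$

We now pass to $P$. By Doeblin's condition, the stationary laws on $\mathcal A^r$ differ by at most $C\max|P-Q|$. Successive conditioning bounds the chi-squared divergence between the two laws of $(X,X')$ by

$$\{1+C\Lambda^2/(nm)\}^{2m}-1\le C\Lambda^2/n .$$

By Cauchy–Schwarz, the event $\phi\ne\phi'$ remains negligible under $P$. For the same reason,

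$$|E_P\phi'-E_Q\phi'|\le C\Gamma\Lambda/\sqrt n,\qquad E_P\phi'^2\le C\Gamma^2 .$$

Each batch has at least $cn/\Lambda$ pairs. Bernstein's inequality bounds the deviation of $\operatorname{ave}\phi'$ from its mean by $C\Gamma\Lambda/\sqrt n$ outside a negligible event. This proves (10).

The same argument with $\phi=Z_\alpha Z_{\alpha'}$ bounds the left side of (11) by $C\Lambda^4\{n^{-1/2}+(nm\pi_*)^{-1/2}\}$. This is at most $1/k$ by (A3). ∎

For a batch, define $\epsilon\in\mathcal H$ by $\epsilon_\alpha=\operatorname{ave}Z_\alpha(X_i)(\xi_i-\xi_{i'})$.

**Lemma A.6.** *There is a random variable $\zeta_0\ge0$ with $E\zeta_0\le1$ such that the following hold outside a negligible event. In every batch, $|\epsilon|_\infty\le C\sigma\Lambda/\sqrt n$. In the final batch,*

$$\sum_{u\in T}\|\epsilon_u\|^2\le\frac{C\sigma^2}n(|T|+\zeta_0)\quad\text{for every trie }T.$$

*Outside a further event of probability $1/p$, the final batch also satisfies $\max_u\|\epsilon_u\|\le C\sigma\sqrt{\log(p)/n}$.*

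*Proof.* By (A2) and mixing, we can couple the errors with copies that are independent of all the middle blocks and equal the errors outside a negligible event. Work with these copies, and condition on middle blocks satisfying (11). Put $\zeta_0=0$ when (11) fails.

Any set of at most $48k$ of the $Z_\alpha$ has an empirical Gram matrix of norm at most 52. In a batch of $n'$ pairs, the corresponding coordinates of $\epsilon$ thus form a sub-Gaussian vector with variance proxy $v_0=104\sigma^2/n'$. Both maximal bounds follow by a union bound.

Consider the final batch. A $d$-dimensional vector $V$ with variance proxy $v_0$ satisfies $E\exp\{|V|^2/(4v_0)\}\le2^{d/2}$, as is seen by integrating its moment generating function against a Gaussian law.

Let $\mathcal E$ consist of the tries with fewer than $k$ members and the connected subsets of the prefix tree with between $k$ and $4k$ members. A connected set is determined by its top vertex and four bits for each member. Hence $\mathcal E$ contains at most $64^t$ sets of size $t$. Put

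$$\zeta_0=\sum_{U\in\mathcal E}\Big(\frac1{4v_0}\sum_{u\in U}\|\epsilon_u\|^2-10|U|\Big)_+ .$$

Since $x_+\le e^x$, we have $E\zeta_0\le\sum_{t\ge1}(64\cdot2^6e^{-10})^t\le1$.

Every trie can be partitioned into members of $\mathcal E$. To do so, repeatedly remove a minimal subtree of the trie, in the prefix tree, that has at least $k$ members. Such a subtree has at most $4k$ members, and the final remainder is empty or a trie of size less than $k$. Summing over the partition gives $\sum_{u\in T}\|\epsilon_u\|^2\le4v_0(10|T|+\zeta_0)$. ∎

### A.4 Proofs of the theorems

*Proof of Theorem 3.2.* By Lemmas A.1 and A.2, there are a trie $T^*$ and $f\in W_{T^*}$ with

$$|T^*|\le CD,\qquad\|\theta-f\|^2\le C\sigma^2D/n .$$

The Haar components of $f$ vanish except at the root and at ancestors of members of $T^*$. So $f$ has at most $12k|T^*|$ nonzero coordinates. Also $\|\theta\|\le CpH\sigma\sqrt m\le\omega$, since $p\le1/\pi_*\le nm/C_0$.

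Put $\Delta^{(\ell)}=\theta-\theta^{(\ell)}$. We claim that, outside a negligible event,

$$|\Delta^{(\ell)}_\alpha|\le\min(|\theta_\alpha|,2\tau_\ell)\quad\text{for all }\alpha\text{ and }0\le\ell\le R. \tag{13}$$

This holds for $\ell=0$. If it holds for $\ell$, then

$$\|\Delta^{(\ell)}\|^2\le48k|T^*|\tau_\ell^2+\|\theta-f\|^2\le C\Lambda D\tau_\ell^2 .$$

The next batch is independent of $\Delta^{(\ell)}$. By (4) and (10), the next update equals $\theta+\epsilon+e'$, where

$$|e'|_\infty\le C\Lambda^4\Big(\sqrt{\frac{\Lambda D}n}+\frac1{\sqrt{nm\pi_*}}\Big)\tau_\ell\le\frac{\tau_\ell}{8\Lambda}. \tag{14}$$

Let $\ell<R$. We have $\tau_\ell\le2\tau_{\ell+1}$, and Lemma A.6 gives $|\epsilon|_\infty\le\tau_{\ell+1}/4$ for large $C_1$. So every coordinate of the update is within $\tau_{\ell+1}/2$ of $\theta_\alpha$. A retained coordinate has error at most $\tau_{\ell+1}/2\le|\theta_\alpha|$. A discarded coordinate has error $|\theta_\alpha|\le3\tau_{\ell+1}/2$. This proves (13).

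Since $\tau_R=C_1\sigma\Lambda/\sqrt n$, (14) applied to the final batch gives

$$\tilde\theta=\theta+\epsilon+e',\qquad|e'|_\infty\le C_1\sigma/\sqrt n. \tag{15}$$

By Lemma A.6, $e=\tilde\theta-f$ satisfies (9) with $\nu=C\sigma^2/n$ and $\zeta=D+\zeta_0$. For large $C_2$, Lemma A.4 yields

$$\|\hat\theta-\theta\|^2\le C\sigma^2(D+\zeta_0)/n .$$

Here the replacement by zero in Step 4 can only reduce the error, because $\|\theta\|\le\omega$.

On the exceptional event the squared error is at most $9\omega^2$. This contributes at most $9\omega^2e^{-6\Lambda}\le9\sigma^2/n$ to the expectation. Lemma A.2 completes the proof. ∎

*Proof of Theorem 3.1.* (a) If $|u|\ge r$, then $F_{\theta_u}$ is a combination of the counts $N_{aub}$. If $|u|<r$, it is a combination of counts of words of length $r+1$. So the hereditary family generated by $\{u:|u|\ge r,\ \theta_u\ne0\}$ is sufficient.

Conversely, by Lemma A.1, the element of $\mathcal H$ representing $N_w$ can have a nonzero component at $u$, with $|u|\ge r$, only if $u$ is a proper suffix of a proper prefix of $w$. Such a $u$ is a substring of the interior of $w$. The representation is unique by Lemma A.2. Hence every hereditary sufficient family contains each $u$ with $|u|\ge r$ and $\theta_u\ne0$.

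(b) By the same observation, only the words $aub$ contribute to $\theta_u$, and only through the term in braces in (7). That term centers the table $(\beta_{aub})$ in $b$, and taking the Haar component centers it in $a$. The weights $\pi(aub)=\pi(au)Q(b\mid u)$ have product form. The doubly centered table is therefore the residual from the best additive fit, which gives (6).

(c) By (15) and Lemma A.6, $\max_u\|\tilde\theta_u-\theta_u\|\le\tau$ with the stated probability. The selected set then contains all the cores and is contained in $\{u:|u|\ge r,\ \theta_u\ne0\}$. By (a), its maximal members are the cores. ∎

*Proof of Theorem 3.3.* Consider the $p'=p/16$ words $w=\mathrm Au\mathrm A$ with $|u|=k-2$, and put

$$\phi_u=(N_w-EN_w)/\sqrt{m\pi(w)} .$$

Lemmas A.1 and A.2 and formula (6) use (A3) only with $D=1$. A $4\times4$ table with a single unit entry is at a fixed positive distance from the additive tables. Hence

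$$\operatorname{Var}(\phi_u)\le C,\qquad\operatorname{Var}\Big(\sum_u\gamma_u\phi_u\Big)\ge c\sum_u\gamma_u^2 .$$

(a) Let $s'=\min(s,p'/8)$. The sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) provides a family $\Omega$ of $s'$-subsets of these words with symmetric differences of size at least $cs'$ and $\log|\Omega|\ge cs'\log(ep'/s')$.

By averaging over random signs, we can fix $\iota_u=\pm1$ so that the functions $G_S=\sum_{u\in S}\iota_u\phi_u$, $S\in\Omega$, have average variance at most $Cs'$. Take as hypotheses $0$ and the functions $hG_S$, where $h^2=c_1\sigma^2\log(ep'/s')/n$. They belong to $\mathcal F_s$, because $h^2/(m\pi_*)\le\sigma^2$.

The difference of any two hypotheses has variance at least $ch^2s'$. Their average Kullback–Leibler divergence from the null hypothesis is at most $Cnh^2s'/\sigma^2$. This is at most $(\log|\Omega|)/16$ for small $c_1$. Fano's method (Tsybakov, 2009, Theorem 2.5) gives a risk of at least $ch^2s'$, which has the required order.

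(b) Take the $p'\ge16$ hypotheses $h\phi_u$ with $h^2=c_1\sigma^2\log(p)/n$. The function $h\phi_u$ has the single core $u$, of strength at least $ch$. For a uniformly chosen $u$, the mutual information with the data is at most $Cnh^2/\sigma^2\le(\log p')/4$. By Fano's inequality, the error probability is at least $3/4-\log2/\log p'\ge1/2$. ∎

*Proof of Corollary 3.4.* Each scalar problem has $\sigma^2=\sigma_0^2/K$, and the time-averaged loss is the sum of the $L$ scalar losses. Theorem 3.2 and (5) give the upper bound. For the lower bound, take all coefficient functions proportional to $B_1$. The sequences and the first scalar response are then sufficient, and Theorem 3.3(a) applies. ∎
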